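# An Infeasible Predictor-Corrector Method for Sufficient LCP Taking $O(n^2\log((1+\kappa)L))$ Iterations on Average over Sign Changes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The standard iteration bounds for path-following methods for the linear complementarity problem grow linearly with the input length $L$ and as a power of the handicap $\kappa$. We show that both dependences become logarithmic after averaging over the directions of the inequalities. Let $M$ be any integer $P_*(\kappa)$-matrix, with $\kappa$ known, and let $q$ be any integer vector. Consider the $2^n$ problems $(\Sigma M\Sigma,\Sigma q)$, where $\Sigma$ is a diagonal matrix of signs. We give a predictor-corrector method that uses, in exact arithmetic, two factorizations and polylogarithmically many backsolves per iteration. From an infeasible start, it finds a solution or proves that none exists in $O(n^2\log((1+\kappa)L))$ iterations on average over these problems. From a start near the central path with gap $2^{O(L)}$, it takes $O(n\log((1+\kappa)L))$ iterations on average over the strictly feasible ones, however few they are. No nondegeneracy is assumed. The proof rests on the fact that all nonsingular complex solutions of the centering equations are real.

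**KEY WORDS.** Linear complementarity problem, sufficient matrix, infeasible-interior-point method, sign-invariant model, average-case complexity.

## 1 Introduction

Tseng [25] proved two results about an infeasible predictor-corrector method for the monotone linear complementarity problem (LCP). From a suitable start it needs $O(nL)$ iterations, and it is eventually quadratically convergent if a strictly complementary solution exists. The first result pays for every digit of accuracy. The second pays only for doubling the number of digits, but does not say when this begins. For $P_*$-matrices, to which Tseng noted that his analysis extends, global bounds also contain a power of the handicap $\kappa$, which can be exponential in $L$ [9] (see also [11]). The recent bound of Ma, Végh and Vladu [16] is $O(\min\{\sqrt n(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\}(L+\log(2+\kappa)))$ linear solves.

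In this paper we show that, on average over the directions of the inequalities, the whole path costs only logarithmically in both $L$ and $\kappa$. We give a method that

- (i) takes $O(n^2\log((1+\kappa)L))$ iterations on average from an infeasible start;
- (ii) takes $O(n\log((1+\kappa)L))$ iterations on average over the strictly feasible problems, if started near the central path with gap $2^{O(L)}$;
- (iii) keeps the worst-case bound $O(\sqrt nL)$ for monotone problems and, on solvable problems suitably scaled, drives the centering parameter to zero quadratically without strict complementarity.

The new results are (i) and (ii). Only the signs are averaged, so the magnitudes of the data may be chosen by an adversary.

The sign-invariant model comes from the theory of pivoting. Under nondegeneracy assumptions, Todd [24] and Adler and Megiddo [2] proved quadratic average bounds for lexicographic forms of Lemke's method, and Adler [1] and Haimovich [12] proved linear bounds for parametric linear programming. Statements (i) and (ii) are interior-point counterparts of these theorems. Earlier average iteration bounds for interior-point methods, such as [6], use specific continuous distributions. For linear programming, Beling and Verma [7] and Dedieu, Malajovich and Shub [8] bounded averages of geometric measures of the central path, but not of iteration counts. The comparison with the simplex method in [5] offers another route to average bounds, again for linear programming only. Individual central paths can have exponentially many bends [4].

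We take from [8] the idea of sharing a Bézout count among all orthants. For linear programming, reality of the points of the central curve is a theme of [10]. The new step is to use reality and Schwarz reflection to continue a typical path analytically to wide complex strips.

The results have limits. They match the pivoting bounds up to a logarithmic factor but do not improve them. They give no polynomial worst-case bound for sufficient matrices. We count factorizations and backsolves in exact real arithmetic, with exp and log available, and we assume that an upper bound $\kappa$ on the handicap is known.

The LCP with data $(M,q)$ is to find $(x^*,y^*)\in\Re^{2n}$ with

$$x^*\ge0,\qquad y^*\ge 0,\qquad Mx^*+q=y^*,\qquad (x^*)^Ty^*=0. \tag{1.1}$$

Its solution set is $S$. It is *strictly feasible* if $Mx+q>0$ for some $x>0$. Throughout, $M$ is a $P_*(\kappa)$-matrix [15], meaning that

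$$z^TMz\ \ge\ -4\kappa\sum_i\max\{0,z_i(Mz)_i\}\qquad\forall z\in\Re^n, \tag{1.2}$$

and we put $\lambda=\sqrt{1+4\kappa}$. The monotone case is $\kappa=0$. The matrices that satisfy (1.2) for some $\kappa$ are the sufficient matrices [26], and they include all P-matrices.

For $\sigma\in\{-1,1\}^n$ and $\Sigma=\mathrm{diag}(\sigma)$, *problem $\sigma$* has data $(\Sigma M\Sigma,\Sigma q)$. Its matrix is again $P_*(\kappa)$. In linear and convex quadratic programming, changing $\sigma$ reverses inequalities. In the LCP of a two-action discounted stochastic game [13], it reassigns states between the players.

We write $e$ for the vector of ones and $X=\mathrm{diag}(x)$. The norm $\|\cdot\|$ is the Euclidean or spectral norm. The functions $\log$, $\exp$ and $|\cdot|$ act entrywise, and $\mathrm i=\sqrt{-1}$. Constants in $O(\cdot)$ are absolute in Sections 2–4, except in expansions in a small parameter.

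## 2 A Predictor-Corrector Algorithm in Logarithmic Coordinates

Fix $\theta\in\{0,1\}$. For $w>0$ consider

$$x>0,\qquad Mx+q=w(X^{-1}e-\theta x). \tag{2.1}$$

With $y=Mx+q+\theta wx$, this says $Xy=we$. For $\theta=0$ we obtain the central path, and *in that case we assume strict feasibility*. For $\theta=1$ we obtain an infeasible path whose residual is proportional to the current point, a regularized path of the kind studied in [27]. We choose it because the right side of (2.1) is odd in $x$. This will place the paths of all $2^n$ problems on one algebraic curve.

Lemma 3.2 shows that (2.1) has a unique solution. Denote it by $x(t)$ when $w=\exp(-t)$, and let $\xi(t)=\log x(t)$. Define the primal-scaling matrix

$$K(x,w)=XMX/w+\theta X^2+I .$$

Differentiating (2.1) gives

$$\dot\xi=\Phi(\xi,t):=K(x,w)^{-1}(\theta Xx-e),\qquad x=\exp\xi,\quad w=\exp(-t). \tag{2.2}$$

The method starts from $\bar x>0$ and $w_0=\exp(-t_0)$ satisfying

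$$\|\bar X^{-1}x(t_0)-e\|_\infty\le\eta/4,\qquad\text{where }\eta=1/(72n). \tag{2.3}$$

For $\theta=0$ such a pair is assumed to be given. For $\theta=1$ we always take

$$\bar x=e,\qquad w_0=4\lambda\Big(1+\|q\|_1+\sum_{i,j}|M_{ij}|\Big)\Big/\eta. \tag{2.4}$$

Let $\rho_0=1/(144\lambda^3\sqrt n)$ and, for $t\ge t_0$, let

$$R(t)=\|\log\bar x\|_\infty+\log(2n\lambda^2)+2(t-t_0)+1,$$

$$p(t)=\Big\lceil\log_2\frac{480R(t)}{\eta}\Big\rceil,\qquad \delta(t)=\frac{\eta}{64}\Big(\frac{\rho_0}{R(t)}\Big)^{p(t)} .$$

Finally, let $\psi(d)$ have components $d_i^2/(1+d_i)$, and let $\Pi$ be the projection onto $[-\eta,\eta]^n$.

**Algorithm 2.1** *Choose $T\in[1,\infty]$. Let $h_0=1$, and let $x^0$ be the output of the Corrector Step applied to $(\hat x,\hat t)=(\bar x,t_0)$. For $k=0,1,\dots$, stop if*

$$\theta\|x^k\|^2>4n\lambda^2 \tag{2.5}$$

*or if $t_k\ge t_0+T$. Otherwise perform the following steps.*

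**Predictor Step:** *Let $c_0,c_1,\dots$ be the Taylor coefficients at $t_k$ of the solution of (2.2) that has value $\log x^k$ at $t_k$. Set*

$$\hat t=t_k+h_k,\qquad \hat x=\exp\Big(\sum_{j=0}^{p(t_k)}c_jh_k^j\Big).$$

**Corrector Step:** *Let $\hat w=\exp(-\hat t)$, $H=K(\hat x,\hat w)^{-1}$ and $r=e-\theta\hat X\hat x-\hat X(M\hat x+q)/\hat w$. With $d^0=0$ and $m=\lceil\log_2(n\lambda/\delta(\hat t))\rceil$, compute*

$$d^{j+1}=\Pi\big(H(r+\psi(d^j))\big),\qquad j=0,\dots,m-1. \tag{2.6}$$

*The step succeeds if $\|d^m\|_\infty\le\eta/2$, and then its output is $\hat X(e+d^m)$.*

**Update:** *After a success, let $x^{k+1}$ be the output, $t_{k+1}=\hat t$ and $h_{k+1}=2h_k$. After a failure, let $x^{k+1}=x^k$, $t_{k+1}=t_k$ and $h_{k+1}=h_k/2$.*

We write $w_k=\exp(-t_k)$ and $y^k=Mx^k+q+\theta w_kx^k$.

The vector $Mx-w(X^{-1}e-\theta x)$ is constant along every solution of (2.2). Comparing Taylor coefficients in this identity gives each $c_j$ from the earlier ones by one backsolve with $K(x^k,w_k)$. An iteration therefore uses two factorizations and $O(\log^2(2n\lambda R(t_k)))$ backsolves and matrix-vector products.

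The vector $Hr$ is the analogue for (2.1) of Tseng's primal-scaling corrector direction. Primal scaling matters here because it needs no dual iterate, and $\hat x$ comes without one. Power-series predictors appear in [17], [23], and steps in logarithmic coordinates in [21]. Some change in the usual affine-scaling predictor is necessary. For $n=1$, $M=1$, $q=0$, both signs give the same problem, and that predictor converges only linearly on it [18].

## 3 Global Convergence

We use (1.2) only through the following lemma.

**Lemma 3.1** (a) *If $z\in\Re^n$ and $z_i(Mz)_i\le b_i-c_i$ for all $i$, where $b,c\ge0$, then $e^Tc\le\lambda^2e^Tb$.*

(b) *If $G$ and $D$ are real diagonal matrices and $D_{ii}\ge\gamma>0$ for all $i$, then $GMG+D$ is invertible and $\|(GMG+D)^{-1}\|\le\lambda/\gamma$.*

**Proof.** By (1.2), $e^Tb-e^Tc\ge z^TMz\ge-4\kappa e^Tb$, which is (a). If $(GMG+D)u=v$ and $z=Gu$, then

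$$z_i(Mz)_i\le u_iv_i-\gamma u_i^2\le v_i^2/(2\gamma)-\gamma u_i^2/2 .$$

Now (a) gives $\|u\|\le\lambda\|v\|/\gamma$. ■

The next lemma collects bounds on the path. The arguments are of a standard kind (cf. [25, Lemma 3.2]).

**Lemma 3.2** *For each $w>0$, (2.1) has exactly one solution $x$, and $\|\xi(t)\|_\infty\le R(t)$ for $t\ge t_0$. Moreover:*

(a) *If $\theta=1$, then (2.4) satisfies (2.3). If also some $(x^*,y^*)\in S$ has $\|x^*\|_\infty\le1$, then $\|x\|^2\le3n\lambda^2$.*

(b) *If $\theta=0$, then the solutions $x,x'$ for $w,w'$ satisfy $w'x_i/x_i'+wx_i'/x_i\le n\lambda^2(w+w')$ for all $i$.*

**Proof.** Two solutions for the same $w$ satisfy $(M+w(XX')^{-1}+\theta wI)(x-x')=0$, so they coincide by Lemma 3.1(b). That lemma also shows that the Jacobian $M+wX^{-2}+\theta wI$ of (2.1) is nonsingular.

Let $\theta=1$ and $v=Me+q$. If $x$ solves (2.1) and $z=x-e$, then

$$z_i(Mz)_i=-wz_i^2(1+1/x_i)-v_iz_i\le v_i^2/(2w)-wz_i^2(1/2+1/x_i).$$

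Hence

$$\sum_i(x_i-1)^2(1+2/x_i)\le\lambda^2\|v\|^2/w^2. \tag{3.1}$$

The implicit function theorem gives a solution near $e$ for large $w$. The set of $w>0$ that have a solution is open by the same theorem and closed by (3.1), so it is $(0,\infty)$. From (3.1) and (2.4) we obtain (2.3). With $U=\exp(t-t_0)\ge1$ we also obtain $x_i(t)\le1+U$ and $1/x_i(t)\le2+U^2/2$. Thus $|\xi_i(t)|\le2(t-t_0)+1\le R(t)$.

For $z=x-x^*$ with $\|x^*\|_\infty\le 1$, we have

$$z_i(Mz)_i=w(1-x_i^2-x_i^*/x_i+x_ix_i^*)-x_iy_i^*\le w(3-x_i^2)/2,$$

and Lemma 3.1(a) completes (a).

For $\theta=0$, existence under strict feasibility is classical [15]. With $z=x-x'$ we have $z_i(Mz)_i=w+w'-w'x_i/x_i'-wx_i'/x_i$, which gives (b). By (b), $|\xi_i(t)-\xi_i(t_0)|\le t-t_0+\log(2n\lambda^2)$. Together with (2.3), this gives $|\xi_i(t)|\le R(t)$. ■

We next show that the corrector works in a region whose size does not depend on $\kappa$. We use the following theorem of Rump [22], whose work also enters the Newton analysis in [16].

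*If $B$ is a real $n\times n$ matrix and, for every diagonal sign matrix $\Sigma$, all real eigenvalues of $\Sigma B$ have modulus at most $1$, then the spectral radius of $|B|$ is at most $(3+2\sqrt2)n$.*

**Lemma 3.3** *Let $\hat x>0$ and $\hat t\ge t_0$. If $\|\hat X^{-1}x(\hat t)-e\|_\infty\le\eta/4$, then the Corrector Step succeeds. Whenever it succeeds, its output $x$ and the vector $y=Mx+q+\theta\hat wx$ satisfy*

$$\|\log x-\xi(\hat t)\|_\infty\le\delta(\hat t),\qquad (x,y)>0,\qquad Xy\le2\hat we.$$

**Proof.** Write $K=H^{-1}$ and $\delta=\delta(\hat t)$. If $D$ is diagonal with $|D_{ii}|\le1$, then Lemma 3.1(b) shows that

$$(I-DH/2)^{-1}=I+(D/2)(K-D/2)^{-1}$$

exists and has norm at most $2\lambda$. Let $W$ have entries $\pm1/n$, with signs agreeing with those of $H$, and put $B=H/2+W/(4\lambda)$. Since $\|W\|\le1$, the matrix $I-DB$ is nonsingular for every such $D$. So no $\Sigma B$ has a real eigenvalue of modulus at least $1$.

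By Rump's theorem, the positive matrix $|B|=|H|/2+ee^T/(4\lambda n)$ has spectral radius at most $6n$. Its Perron vector $\pi>0$ therefore satisfies

$$|H|\pi\le12n\pi,\qquad \max_i\pi_i\le24n^2\lambda\min_i\pi_i .$$

On $[-\eta,\eta]^n$ we have $|\psi(d)-\psi(d')|\le3\eta|d-d'|$. Thus the map in (2.6) is a contraction with factor $3\eta\cdot12n=1/2$ in the norm $\max_i|d_i|/\pi_i$. Its unique fixed point $d^*$ satisfies

$$\|d^m-d^*\|_\infty\le2^{-m}\cdot24n^2\lambda\eta\le\delta/3. \tag{3.2}$$

For any $d$, the point $x=\hat X(e+d)$ and $y=Mx+q+\theta\hat wx$ satisfy

$$\hat Xy/\hat w=e-d+Kd-r. \tag{3.3}$$

Since $1/(1+d_i)=1-d_i+\psi_i(d)$, a positive $x$ solves (2.1) exactly when $d=H(r+\psi(d))$.

Under the first hypothesis, it follows that $d^*=\hat X^{-1}x(\hat t)-e$, and (3.2) gives success. Conversely, success and (3.2) give $\|d^*\|_\infty<\eta$. Then $\Pi$ is inactive at $d^*$, so $x(\hat t)=\hat X(e+d^*)$, and the bound on $\log x$ follows from (3.2). The projection is also inactive in the last step of (2.6). Hence (3.3) gives $\hat Xy/\hat w=e-d^m+\psi(d^{m-1})$, which implies the remaining claims. ■

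The predictor is governed by the complex singularities of the path. Call a finite set $E\subset\Re$ *exceptional* if, for each open interval $\Omega$ disjoint from $E$, the function $x(t)$ extends holomorphically from $\Omega$ to the strip $\{t:\mathrm{Re}\,t\in\Omega\}$, with $x_i(t)^2\notin\{0,-1\}$ there for all $i$. Let $\nu$ be the least size of an exceptional set. Section 4 shows that one always exists. Fix such a set $E$ of size $\nu$ and define

$$\rho(t)=\max\{\rho_0,\ \mathrm{dist}(t,E\cup\{t_0-1\})\}.$$

This function is 1-Lipschitz, and $\rho(t)\le R(t)$ for $t\ge t_0$.

We need Schottky's theorem in the form given by Ahlfors [3]: *if $f$ is holomorphic in the unit disc and omits $0$ and $1$, then $\log|f(z)|\le\frac{1+|z|}{1-|z|}\big(7+\max\{0,\log|f(0)|\}\big)$.*

**Lemma 3.4** *Let $t=t_k$. Suppose that (2.5) is false and that $\|\log x^k-\xi(t)\|_\infty\le\delta(t)$. Let $Q(h)$ be the Taylor polynomial of $h\mapsto\xi(t+h)$ of degree $p(t)$. If $h_k\le R(t)$, then*

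$$\|\log\hat x-Q(h_k)\|_\infty\le\eta/16. \tag{3.4}$$

*If $h_k\le\rho(t)/4$, then iteration $k$ succeeds.*

**Proof.** We drop the argument $t$ from $x,\xi,R,p,\delta,\rho$, and let $w=w_k$ and $\epsilon=1/(8\lambda)$. The hypotheses give $\theta\|x\|^2\le8n\lambda^2$.

Take complex $(\xi',t')$ with $\|\xi'-\xi\|_\infty\le\epsilon$ and $|t'-t|\le\epsilon$. Put $G=\mathrm{diag}(\exp(\xi'-\xi))$, $g=\exp(t-t')$ and $N=(I+\theta X^2)^{1/2}$. The matrix $K$ at $(\xi',t')$ equals

$$g^{-1}GN\big(N^{-1}XMXN^{-1}/w+I+\Delta\big)NG,\qquad \Delta=N^{-2}\big((g-1)\theta X^2+gG^{-2}-I\big).$$

Here $\|\Delta\|\le\exp(3\epsilon)-1\le1/(2\lambda)$. By Lemma 3.1(b), the middle factor has an inverse of norm at most $2\lambda$. So $\Phi$ is holomorphic on this polydisc, and

$$\|\Phi(\xi',t')\|\le2\lambda\exp(3\epsilon)\|Ne\|\le9\lambda^2\sqrt n .$$

Since $9\lambda^2\sqrt n\,\rho_0=\epsilon/2$, Cauchy's existence theorem applies to every initial value $\xi'$ at time $t$ with $\|\xi'-\xi\|_\infty\le\epsilon/2$. The solution of (2.2) exists for complex increments $|h|<\rho_0$, stays within $\epsilon/2$ of $\xi'$, and is holomorphic in $(\xi',h)$. Its Taylor coefficients therefore satisfy $\|c_j(\xi')\|_\infty\le(\epsilon/2)\rho_0^{-j}$ for $j\ge1$.

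Schwarz's lemma, applied on the complex line through $\xi$ and $\xi'$, now gives

$$\|c_j(\xi')-c_j(\xi)\|_\infty\le2\rho_0^{-j}\|\xi'-\xi\|_\infty,$$

which also holds trivially for $j=0$. The left side of (3.4) is thus at most $2\delta\sum_{j=0}^p(R/\rho_0)^j\le4\delta(R/\rho_0)^p=\eta/16$.

Next we claim that

$$\|c_j(\xi)\|_\infty\le30R\,(2/\rho)^j\qquad\forall j\ge1. \tag{3.5}$$

If $\rho=\rho_0$, this follows from the bound above. Otherwise $-x_i^2$ is holomorphic and omits $0$ and $1$ on the disc $|t'-t|<\rho$, and $\xi_i$ extends holomorphically to that disc. For $|t'-t|\le\rho/2$, Schottky's theorem gives $2\,\mathrm{Re}\,\xi_i(t')\le3(7+2R)$. Hence $\mathrm{Re}(\xi_i(t')-\xi_i(t))\le15R$ there, and Carathéodory's coefficient inequality gives (3.5).

If $h_k\le\rho/4$, then (3.5) yields $\|\xi(t+h_k)-Q(h_k)\|_\infty\le30R\,2^{-p}\le\eta/16$. With (3.4), we get $\|\xi(\hat t)-\log\hat x\|_\infty\le\eta/8$, and Lemma 3.3 gives success. ■

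These lemmas give a bound for every individual problem. Once $\nu$ is fixed, both $\lambda$ and $T$ enter it only logarithmically.

**Theorem 3.1** *The iterates of Algorithm 2.1 satisfy*

$$(x^k,y^k)>0,\qquad X^ky^k\le2w_ke,\qquad Mx^k+q-y^k=-\theta w_kx^k. \tag{3.6}$$

*If the algorithm stops because of (2.5), then no $(x^*,y^*)\in S$ has $\|x^*\|_\infty\le1$. For finite $T$, the number of iterations is*

$$O\big(\min\{\lambda^3\sqrt n\,T,\ (\nu+1)\log(2n\lambda T)\}\big).$$

**Proof.** By (2.3) and Lemma 3.3, the initial Corrector Step succeeds, and every iterate satisfies (3.6) and $\|\log x^k-\xi(t_k)\|_\infty\le\delta(t_k)$. Thus (2.5) implies $\|x(t_k)\|^2>3n\lambda^2$, and Lemma 3.2(a) gives the second assertion.

We show by induction that $h_k\ge\rho(t_k)/8$. This holds for $k=0$ because $\rho(t_0)\le1$. After a failure it follows from Lemma 3.4, which gives $h_k>\rho(t_k)/4$. After a success we have $\rho\le\rho(t_k)+h_k\le9h_k$ on $[t_k,t_{k+1}]$, while $h_{k+1}=2h_k$.

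In particular, $\int dt/\rho(t)\ge1/9$ over each successful step. The number of successes is therefore at most $1+9\int_{t_0}^{t_0+T}dt/\rho(t)$. Since $h_k\ge\rho_0/8$, the number of failures exceeds the number of successes by at most $\log_2(8/\rho_0)$.

The integral is at most $T/\rho_0$. It is also at most

$$\sum_{\tau\in E\cup\{t_0-1\}}\int_{t_0}^{t_0+T}\frac{dt}{\max\{\rho_0,|t-\tau|\}}\le2(\nu+1)\big(1+\log(T/\rho_0)\big).$$

This proves both bounds. ■

Now suppose that the data are integers of total length $L\ge n$. If $S\ne\emptyset$, it has an element of norm $2^{O(L)}$. For $\theta=1$ we first divide $q$ by such a bound, so that (2.5) proves $S=\emptyset$.

If (2.5) is false, let $\alpha=\{i:x_i^k\ge y_i^k\}$. By (3.6), the iterate violates the linear system

$$Mx+q=y,\qquad (x,y)\ge0,\qquad y_i=0\ \ (i\in\alpha),\qquad x_i=0\ \ (i\notin\alpha) \tag{3.7}$$

by at most $\sqrt{2w_k}+2\lambda\sqrt n\,w_k$ in each constraint. When this is below a threshold $2^{-O(L)}$, the usual rounding to a basic solution solves (3.7) and so gives an element of $S$.

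Hence $T=O(L+\log\lambda)$ suffices, provided that $w_0\le2^{O(L)}$ when $\theta=0$. For monotone problems the worst-case count is $O(\sqrt nL)$.

## 4 Average Number of Iterations

Let $\mathcal F$ be the set of all $\sigma$ if $\theta=1$, and the set of $\sigma$ for which problem $\sigma$ is strictly feasible if $\theta=0$. We assume only that $\mathcal F\neq\emptyset$. Let $x^\sigma(t)$ and $\nu^\sigma$ refer to problem $\sigma\in\mathcal F$.

Because the right side of (2.1) is odd, the points $(\Sigma x^\sigma(t),\exp(-t))$ are exactly the real solutions with $w>0$ of the single system

$$F_i(x,w):=x_i(Mx+q)_i+w(\theta x_i^2-1)=0,\qquad i=1,\dots,n. \tag{4.1}$$

Let $J=\det(\partial F/\partial x)$. By Lemma 3.1(b), $J\ne0$ at these points. Each of these $|\mathcal F|$ real arcs therefore lies on a unique irreducible component of the complex solution set of (4.1). That component is a curve on which $w$ is nonconstant and $J\not\equiv0$.

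Let $Z$ be the disjoint union of the compact Riemann surfaces of the distinct curves so obtained. The coordinates $x_i$ and $w$ are meromorphic on $Z$. Off a finite set, they identify the points of $Z$ with distinct solutions of (4.1) at which $J\neq0$.

For a meromorphic function $f$ on $Z$, let $\deg f$ be its number of poles, counted with multiplicity. On the components where $f$ is nonconstant, it takes each value $\deg f$ times in total. Let $m_P$ be the local degree of $w$ at $P\in Z$.

**Lemma 4.1** *We have $\deg w=|\mathcal F|$. Every $P\in Z$ with $w(P)\in(0,\infty)$ lies on one of the real arcs and has $m_P=1$.*

**Proof.** For $\theta=1$ and fixed $w>0$, the $n$ quadratic equations (4.1) have $2^n$ nonsingular real solutions. By Bézout's theorem they have no other nonsingular solution. The same holds for any $\theta>0$, since replacing $(x,q,w)$ by $(\sqrt\theta x,\sqrt\theta q,\theta w)$ reduces that case to $\theta=1$. By the implicit function theorem, a nonsingular solution for $\theta=0$ is a limit of nonsingular solutions as $\theta\downarrow0$, so it too is real.

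Thus, for all but finitely many $w>0$, the fiber in $Z$ consists of the $|\mathcal F|$ real points. This gives $\deg w=|\mathcal F|$. For every $w>0$ these points are distinct, so they exhaust the fiber and have local degree one. ■

Call $P\in Z$ *special* if $w(P)\notin\{0,\infty\}$ and either $m_P\ge2$ or $x_i(P)^2\in\{0,-1,\infty\}$ for some $i$. The next lemma counts these points without any genericity assumption.

**Lemma 4.2** *The sum of $m_P$ over all special points is at most $5n^2|\mathcal F|$ if $\theta=1$, and at most $6n|\mathcal F|$ if $\theta=0$.*

**Proof.** If $x_i$ is constant on a component, its value is real and nonzero. Hence the number of special points with $m_P=1$ is at most

$$4\sum_i\deg x_i. \tag{4.2}$$

Next suppose that $m_P\ge2$ and that $x$ and $w$ are finite at $P$. Then $J(P)=0$, since otherwise $w$ would be a local coordinate. Differentiating (4.1) and using Cramer's rule shows that $J\,dx/dw$ is a polynomial in $(x,w)$. So is $d(J^2)/dw$, by the chain rule. The differential $d(J^2)$ therefore vanishes at $P$ at least to the order $m_P-1$ of $dw$, and

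$$m_P\le2\,\mathrm{ord}_PJ. \tag{4.3}$$

*Case $\theta=1$.* Each $F_i$ has degree at most $2$ in $x$ and $1$ in $w$. Let $f$ be a polynomial of degree at most $a$ in $x$ and $b$ in $w$. By the two-homogeneous Bézout theorem [20], the number of isolated solutions of $F=0$, $f=c$ is at most the coefficient of $u^nv$ in $(2u+v)^n(au+bv)$. Taking $c$ generic gives

$$\deg f\le an2^{n-1}+b2^n. \tag{4.4}$$

So (4.2) is at most $2n^22^n$.

To apply (4.3) also at poles of $x$, substitute $z=x/(1-\ell^Tx)$. For generic $\ell$, this is defined on each component and is finite at each of the finitely many ramification points. The new equations

$$(1+\ell^Tz)^2F\big(z/(1+\ell^Tz),w\big)=0$$

again have degree at most $2$ in $z$ and $1$ in $w$. Their Jacobian determinant is not identically zero on any component, and it has degree at most $n$ in each of $z$ and $w$. Applying (4.3) and (4.4) to these equations bounds the contribution of the ramified special points by $(n^2+2n)2^n$. The total is at most $5n^22^n$.

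*Case $\theta=0$.* We first show that $x$ has no pole at any $P$ with $w(P)\notin\{0,\infty\}$. Suppose that it has one of order $j\ge1$, in a local coordinate $\zeta$. Let $a\neq0$ and $w(P)b$ be the Laurent coefficients of $\zeta^{-j}$ and $\zeta^j$ in $x$. After rotating $\zeta$, we may assume $\mathrm{Re}\,a\ne0$. From $x_i(Mx+q)_i=w$ we obtain

$$a_i\ne0\ \Rightarrow\ (Ma)_i=0,\ \ (Mb)_i=1/a_i;\qquad\quad (Ma)_i\ne0\ \Rightarrow\ a_i=0,\ \ b_i=1/(Ma)_i .$$

For $z=\mathrm{Re}\,a-\epsilon\,\mathrm{Re}\,b$ it follows that $z_i(Mz)_i=-\epsilon\gamma_i+O(\epsilon^2)$, where

$$\gamma_i=\mathrm{Re}\,a_i\,\mathrm{Re}(Mb)_i+\mathrm{Re}\,b_i\,\mathrm{Re}(Ma)_i .$$

Since $\mathrm{Re}\,c\cdot\mathrm{Re}(1/c)=(\mathrm{Re}\,c)^2/|c|^2$, all $\gamma_i$ are nonnegative and at least one is positive. This contradicts Lemma 3.1(a) as $\epsilon\downarrow0$.

By Lemma 4.1, every point over $w=0$ or $w=\infty$ is a limit of points on the real arcs. On those arcs $x/(1+w)$ is bounded, by Lemma 3.2(b) with $w'=1$. Thus $x$ has poles only where $w$ does, and of no higher order. It follows that $\deg x_i\le|\mathcal F|$. Also $\deg J\le n|\mathcal F|$, because $J$ is now a polynomial in $x$ of degree at most $n$. By (4.2) and (4.3), the total is at most $6n|\mathcal F|$. ■

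The following lemma is the key step. Continuing a path in the imaginary $t$-direction makes $w$ wind around the origin indefinitely. On a general curve, this could bring one path to the singularities of exponentially many others. Reality shows that a single turn is enough.

**Lemma 4.3** *We have $\sum_{\sigma\in\mathcal F}\nu^\sigma\le\sum_{P\ \mathrm{special}}m_P$.*

**Proof.** For $\sigma\in\mathcal F$ and $\tau\in\Re$, lift the circle $w=\exp(-\tau-\mathrm is)$, $0\le s\le2\pi$, to $Z$, starting on the real arc of $\sigma$. The lift exists and is unique until it first meets a special point. Let $E^\sigma$ be the set of $\tau$ for which it meets one.

By Lemma 4.1, a special point $P$ has $w(P)\notin(0,\infty)$. So $w(P)$ determines both $\tau$ and $s\in(0,2\pi)$. Lifts for different $\sigma$ remain distinct until they meet special points, and $w$ is $m_P$-to-one near $P$. Hence $P$ is the first special point for at most $m_P$ pairs $(\sigma,\tau)$. This gives $\sum_\sigma|E^\sigma|\le\sum_Pm_P$.

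It remains to show that $E^\sigma$ is exceptional. Let $\Omega$ be an open interval disjoint from it. For $\tau\in\Omega$, the map $w$ is locally biholomorphic along the whole lift. Thus $x^\sigma$ continues holomorphically to a thin open rectangle around the segment from $\tau$ to $\tau+2\pi\mathrm i$. Two such continuations agree on their overlap, which is connected and contains a real interval.

We obtain an extension to a neighborhood of $\Omega+\mathrm i[0,2\pi]$, in which no $(x_i^\sigma)^2$ equals $0$ or $-1$. It is real on the lower edge. By Lemma 4.1 it is also real on the upper edge, where $w$ is again positive. Repeated Schwarz reflection extends it to all of $\Omega+\mathrm i\Re$. The omitted values are preserved, since they are real. ■

Combining Lemmas 4.2 and 4.3 with Theorem 3.1 proves our main result.

**Theorem 4.1** *Let $M$ be any real $P_*(\kappa)$-matrix, let $q\in\Re^n$, and let $1\le T<\infty$.*

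(a) *Run Algorithm 2.1 with $\theta=1$ and the start (2.4) on each of the $2^n$ problems $(\Sigma M\Sigma,\Sigma q)$. The average of $\nu^\sigma$ is at most $5n^2$, and the average number of iterations is*

$$O\big(n^2\log(2n(1+\kappa)T)\big).$$

(b) *Suppose that at least one of these problems is strictly feasible. Run Algorithm 2.1 with $\theta=0$ on each strictly feasible one, from any start satisfying (2.3). The start may depend on $\sigma$. The average of $\nu^\sigma$ over these problems is at most $6n$, and the average number of iterations is*

$$O\big(n\log(2n(1+\kappa)T)\big).$$

Taking $T=O(L+\log\lambda)$ gives statements (i) and (ii) of Section 1. In terms of a reduction of $w$ by a factor $\varepsilon$, the dependence is $\log\log(1/\varepsilon)$. The same bounds hold in expectation for every distribution on $P_*(\kappa)$ data that is invariant under sign changes, with conditioning on strict feasibility in (b).

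The order of the bound $6n$ is best possible. For $M=I$, the $i$th coordinate of the central path branches at $w=-q_i^2/4$. If the $|q_i|$ are distinct and nonzero, then $\nu^\sigma\ge n$ for every $\sigma$.

One may ask whether the signs must be unbiased. The next observation, an application of the Moore–Shannon amplification idea [19], shows that a polynomial average running time under any fixed bias toward the given signs would settle the worst case.

**Proposition 4.1** *Fix a rational $\beta\in[0,1/2)$, and let the $\sigma_i$ equal $-1$ independently with probability $\beta$. Suppose that some algorithm solves problem $\sigma$ in expected time polynomial in $L$, uniformly over all rational P-matrices $M$ and rational $q$. Then every LCP with rational data and a P-matrix can be solved in expected polynomial time.*

**Proof.** With $s=x-y$ and $u=x+y$, the equation $y=Mx+q$ becomes $s=Cu+b$, where $C=(I-M)(I+M)^{-1}$. Problem $\sigma$ amounts to imposing $u=\Sigma|s|$. The matrix $M$ is a P-matrix exactly when $s=Cu$ and $|u|\le|s|$ force $s=0$. Every $C$ with this property arises from the P-matrix $(I+C)^{-1}(I-C)$.

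Replace each condition $u_i=|s_i|$ by a complete binary tree of gates whose root outputs $u_i$. Each bottom gate has inputs $s_i$ and $-s_i$. A gate $g$ with inputs $a,a'$ has variables $s_g=(a-a')/2$ and $u_g$, and it outputs $(a+a')/2+u_g$. All outputs are linear in the $u_g$ alone, so the gate variables satisfy a system $s'=C'u'+b'$.

If $b=0$ and $|u'|\le|s'|$, each output lies between its inputs. Then $|u|\le|s|$, so $s=0$ and $s'=0$. Hence the new system comes from a P-matrix.

A gate with sign $+1$ computes a maximum, and one with sign $-1$ computes a minimum. Let $\epsilon_j$ be the probability that a gate at level $j$ computes the function $-|s_i|$ rather than $|s_i|$. Then $\epsilon_1=\beta$ and

$$\epsilon_{j+1}=\epsilon_j^2+2\beta\epsilon_j(1-\epsilon_j)\le(\beta+1/2)\epsilon_j .$$

For fixed $\beta$, trees of polynomial size therefore make all $n$ roots correct with probability at least $1/2$. In that event, the solution of the new problem gives the solution of the original one. We check it and repeat if necessary. ■

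## 5 Local Quadratic Convergence

The doubling of $h_k$ also gives fast local convergence. Superlinear convergence without strict complementarity is known for other methods [23], and the use of Hoffman's bound below follows [25, Lemma 4.1].

**Theorem 5.1** *Let $T=\infty$. Assume that $\theta=0$, or that $\theta=1$ and some $(x^*,y^*)\in S$ has $\|x^*\|_\infty\le1$. Then $w_k\to0$, and there is a constant $C$, depending on the data, $\kappa$ and the start, such that*

$$w_{k+1}\le Cw_k^2\qquad\text{and}\qquad \mathrm{dist}((x^k,y^k),S)\le C\sqrt{w_k}\qquad\forall k .$$

**Proof.** By Theorem 3.1, the algorithm does not stop and $t_k\to\infty$. By induction, $h_k\le t_k-t_0+1\le R(t_k)$.

Each $x_i$ is a nonzero algebraic function of $w$, so it has a convergent Puiseux expansion at $w=0$. Thus $\xi(t)=a+bt+g(t)$, where for large $\mathrm{Re}\,t$ the function $g$ is holomorphic and $\|g(t)\|=O(\exp(-\gamma\,\mathrm{Re}\,t))$ for some $\gamma>0$.

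The polynomial $Q$ of Lemma 3.4 reproduces the affine part exactly. Cauchy's estimates on unit discs give, for $0\le h\le R(t)$,

$$\|\xi(t+h)-Q(h)\|_\infty=O\big(p(t)R(t)^{p(t)}\exp(-\gamma t)\big).$$

This tends to zero, because $R(t)=O(t)$ and $p(t)=O(\log t)$. By (3.4) and Lemma 3.3, every sufficiently late iteration succeeds. From then on $h_k-t_k$ equals a constant $c$. Hence $t_{k+1}=2t_k+c$, that is, $w_{k+1}=\exp(-c)w_k^2$.

The iterates are bounded, by Lemma 3.2. If an index set $\alpha$ occurs infinitely often, then a cluster point of the corresponding iterates solves (3.7). Hoffman's theorem [14] bounds the distance to the solution set of a solvable linear system by a constant times the violation. Here the violation is $O(\sqrt{w_k})$, and there are only finitely many sets $\alpha$. Enlarging $C$ covers the finitely many early iterations. ■

## References

[1] Adler, I., The expected number of pivots needed to solve parametric linear programs and the efficiency of the self-dual simplex method, Manuscript, University of California, Berkeley (1983).

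[2] Adler, I. and Megiddo, N., A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension, *Journal of the ACM*, 32 (1985), 871-895.

[3] Ahlfors, L. V., An extension of Schwarz's lemma, *Transactions of the American Mathematical Society*, 43 (1938), 359-364.

[4] Allamigeon, X., Benchimol, P., Gaubert, S. and Joswig, M., Log-barrier interior point methods are not strongly polynomial, *SIAM Journal on Applied Algebra and Geometry*, 2 (2018), 140-178.

[5] Allamigeon, X., Dadush, D., Loho, G., Natura, B. and Végh, L. A., Interior point methods are not worse than simplex, *Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science* (2022).

[6] Anstreicher, K. M., Ji, J., Potra, F. A. and Ye, Y., Probabilistic analysis of an infeasible-interior-point algorithm for linear programming, *Mathematics of Operations Research*, 24 (1999), 176-192.

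[7] Beling, P. A. and Verma, S., A probabilistic analysis of a measure of combinatorial complexity for the central curve, *Mathematical Programming*, 87 (2000), 177-187.

[8] Dedieu, J.-P., Malajovich, G. and Shub, M., On the curvature of the central path of linear programming theory, *Foundations of Computational Mathematics*, 5 (2005), 145-171.

[9] de Klerk, E. and E.-Nagy, M., On the complexity of computing the handicap of a sufficient matrix, *Mathematical Programming*, 129 (2011), 383-402.

[10] De Loera, J. A., Sturmfels, B. and Vinzant, C., The central curve in linear programming, *Foundations of Computational Mathematics*, 12 (2012), 509-540.

[11] E.-Nagy, M. and Végh, L. A., Handicap reduction for linear complementarity problems, arXiv:2605.10701 (2026).

[12] Haimovich, M., The simplex algorithm is very good! On the expected number of pivot steps and related properties of random linear programs, Manuscript, Columbia University, New York (1983).

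[13] Hansen, T. D. and Ibsen-Jensen, R., The complexity of interior point methods for solving discounted turn-based stochastic games, *Proceedings of Computability in Europe* (2013).

[14] Hoffman, A. J., On approximate solutions of systems of linear inequalities, *Journal of Research of the National Bureau of Standards*, 49 (1952), 263-265.

[15] Kojima, M., Megiddo, N., Noma, T. and Yoshise, A., *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer-Verlag, Berlin, 1991.

[16] Ma, H., Végh, L. A. and Vladu, A., Newton steps are faster for linear complementarity problems, arXiv:2611.07815 (2026).

[17] Monteiro, R. D. C., Adler, I. and Resende, M. G. C., A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension, *Mathematics of Operations Research*, 15 (1990), 191-214.

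[18] Monteiro, R. D. C. and Wright, S. J., Local convergence of interior-point algorithms for degenerate monotone LCP, *Computational Optimization and Applications*, 3 (1994), 131-155.

[19] Moore, E. F. and Shannon, C. E., Reliable circuits using less reliable relays, *Journal of the Franklin Institute*, 262 (1956), 191-208.

[20] Morgan, A. and Sommese, A., A homotopy for solving general polynomial systems that respects $m$-homogeneous structures, *Applied Mathematics and Computation*, 24 (1987), 101-113.

[21] Permenter, F., Log-domain interior-point methods for convex quadratic programming, *Optimization Letters*, 17 (2023).

[22] Rump, S. M., Theorems of Perron-Frobenius type for matrices without sign restrictions, *Linear Algebra and Its Applications*, 266 (1997), 1-42.

[23] Stoer, J., Wechs, M. and Mizuno, S., High order infeasible-interior-point methods for solving sufficient linear complementarity problems, *Mathematics of Operations Research*, 23 (1998), 832-862.

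[24] Todd, M. J., Polynomial expected behavior of a pivoting algorithm for linear complementarity and linear programming problems, *Mathematical Programming*, 35 (1986), 173-192.

[25] Tseng, P., Simplified analysis of an $O(nL)$-iteration infeasible predictor-corrector path-following method for monotone LCP, Manuscript, University of Washington, Seattle (June 1994).

[26] Väliaho, H., $P_*$-matrices are just sufficient, *Linear Algebra and Its Applications*, 239 (1996), 103-108.

[27] Zhao, Y.-B. and Li, D., On a new homotopy continuation trajectory for nonlinear complementarity problems, *Mathematics of Operations Research*, 26 (2001), 119-146.
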